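# GEOMETRIC CONVERGENCE OF LOOPFREE ALGORITHMS FOR MINIMUM DELAY DISTRIBUTED ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the rate of convergence of the loopfree routing algorithms of Bertsekas, Gafni and Gallager. We keep their assumptions: link costs have positive first and second derivatives, and scaling matrices are uniformly bounded and uniformly positive definite on feasible directions. For every stepsize below an explicit threshold, which depends on a bound on the initial cost, we show that the cost and the flows converge geometrically. The number of destinations is arbitrary and no nondegeneracy condition is needed. Nodes may update at different times with bounded gaps, and link measurements may be outdated by a bounded amount. A lower bound matches the resulting halving time up to polynomial factors. With one or two destinations and the threshold stepsize, this time is polynomial in the network size, the bounds on asynchronism, and the condition ratios of the costs and matrices. With three destinations it can be exponential in the number of nodes, even for quadratic costs of equal curvature.

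## 1. Introduction

We consider distributed algorithms in which each node of a network repeatedly adjusts the fractions of its traffic that it sends to its neighbors, with the aim of minimizing total delay and without ever creating a loop. The first such algorithm is due to Gallager [1]. Bertsekas, Gafni and Gallager [2] extended it to a class that allows scaling by second derivatives. Their main theorem ([2], Proposition 2, proved in [3]) says that for all sufficiently small stepsizes the cost converges monotonically to its minimum and every limit point is optimal.

That theorem gives no rate, and it does not say that the flows of the individual destinations converge. A linear rate is obtained in [3], but, as reported in [2], only for a single destination and under an additional assumption. Two features of the problem make the general case harder. With several destinations the cost is not strictly convex in the individual flows, so the optimum need not be isolated. Moreover, the rule that prevents loops can bar a node from a good link because of a distant node that carries no traffic. An iteration may therefore make no progress far from the optimum.

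We deal with the second difficulty by examining many consecutive iterations together. If little traffic moves during these iterations, the marginal link delays are nearly constant. We show that the nodes then settle on nearly shortest paths one after another, in order of distance from the destination, and that blocking cannot prevent this. An error bound deals with the first difficulty and turns this fact into a geometric rate.

Section 2 describes the algorithms, allowing asynchronous updates and outdated link measurements, and states the main result. It gives an explicit stepsize and an explicit convergence ratio, valid from the first iteration for any number of destinations. Given a bound on the initial cost, both can be chosen independently of the traffic inputs. Section 3 contains the proof. Section 4 shows that the estimate is correct up to polynomial factors for every algorithm in the class. It also shows that the polynomial bound obtained for two destinations fails for three.

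Among later works on this class, Xi and Yeh [4] give explicit scaling matrices that ensure convergence from any routing of finite cost, and Zhang, Liu and Yeh [5] use such matrices with one node updating at a time. We know of no earlier geometric rate for the class with more than one destination. More is known for gradient projection in the space of path flows, where there is no blocking and the cost is convex in the variables being updated. There Tsitsiklis and Bertsekas [6] proved asynchronous convergence, and Luo and Tseng [7] proved a linear rate. Our treatment of outdated measurements follows [6], and the plan of combining descent with an error bound is that of [7]. Other borrowed ideas are credited where they are used.

Two limitations should be noted. The marginal distances and blocked sets used in an iteration must be computed from the current routing tables, as in [1], [2]. Also, we treat the class of Section 2 of [2], which contains the algorithm of its Section 3, but not the two-phase algorithm of its Section 4.

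## 2. A Class of Asynchronous Routing Algorithms

The network is a strongly connected directed graph with $N\ge2$ nodes and $L$ links. Links are written $e$ or $(i,\ell)$, and $O(i)$ is the set of nodes $\ell$ for which $(i,\ell)$ is a link. There are $J$ destinations. A vector $f=\{f_e(j)\}\ge0$ is *feasible* if, for each destination $j$, the flow $f(j)$ has net outflow $r_i(j)$ at every node $i\ne j$ and vanishes on the links leaving $j$. With $F=\sum_jf(j)$, the problem is

$$\text{minimize } D(F)=\sum_eD_e(F_e)\quad\text{over feasible } f.$$

As in [2], we assume throughout:

a) The inputs $r_i(j)$ are nonnegative.

b) Each $D_e$ has continuous, strictly positive first and second derivatives on an interval $[0,C_e)$, where $0<C_e\le\infty$, and tends to infinity at $C_e$. We set $D_e=\infty$ on $[C_e,\infty)$.

c) Some feasible flow has finite cost.

Let $D^*$ be the optimal value and $X^*$ the nonempty compact set of optimal $f$. By strict convexity all members of $X^*$ have the same total flow $F^*$. We write $|\cdot|$ for the Euclidean norm and $\operatorname{dist}(f)=\min_{f^*\in X^*}\|f-f^*\|_1$.

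Fix a cost level $D_0\ge D^*$. By b) there are numbers $\bar F_e<C_e$ such that

$$F\ge0,\quad D(F)\le D_0\quad\Longrightarrow\quad F_e<\bar F_e\ \text{ for all } e. \tag{1}$$

Choose positive constants $a,b,\mu,\beta$ with

$$a\le D_e'\le b,\qquad \mu\le D_e''\le\beta\qquad\text{on }[0,\bar F_e],\text{ for all } e. \tag{2}$$

These constants do not depend on the inputs $r$.

### The Algorithms

We omit the index $j$ when discussing one destination. A *routing* $\phi$ assigns to each node $i\ne j$ a probability vector $\phi_i=\{\phi_{i\ell}\}$ on $O(i)$. A link is *used* if $\phi_{i\ell}>0$, whether or not it carries flow. The routing is *loopfree* if, for each destination, the used links contain no directed cycle. It then determines node traffic and feasible link flows by

$$t_\ell=r_\ell+\sum_it_i\phi_{i\ell},\qquad f_{i\ell}=t_i\phi_{i\ell}.$$

A superscript $k$ refers to iteration $k$, and $\Delta x^k=x^{k+1}-x^k$ for any quantity $x$. Fix integers $\tau\ge0$ and $T\ge1$. Iteration $k$ uses link lengths

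$$w_e^k=D_e'(\hat F_e^k),\qquad \hat F^k_e\in\operatorname{conv}\{F_e^{k-\tau},\dots,F_e^k\}, \tag{3}$$

where $F^s=F^0$ for $s<0$. The measurement $\hat F_e^k$ may be chosen separately for each link. Define

$$p_j^k=0,\qquad \delta^k_{i\ell}=w^k_{i\ell}+p^k_\ell,\qquad p_i^k=\sum_\ell\phi^k_{i\ell}\delta^k_{i\ell}. \tag{4}$$

Thus $p_i^k$ is an average of the lengths of simple paths from $i$ to $j$. For $\tau=0$ it equals $\partial D/\partial r_i$.

**Definition:** A used link $(u,v)$ is *improper* if $p_u^k\le p_v^k$. A node $\ell\in O(i)$ is *blocked* at $i$ if $\phi^k_{i\ell}=0$ and either $p_i^k\le p^k_\ell$, or some path of used links starting at $\ell$ contains an improper link.

This is the blocking rule of [2], with the inequality defining an improper link oriented as in [1].

At iteration $k$ an arbitrary set of pairs $(i,j)$, $i\neq j$, is updated, subject to the condition that each pair is updated at least once in any $T$ consecutive iterations. For an updated pair, $\Delta\phi_i^k$ is any solution of

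$$\begin{aligned}&\text{minimize}\quad (\delta_i^k)^\top x+\frac{t_i^k}{2\alpha}\,x^\top M_i^kx\\&\text{subject to}\quad \phi_i^k+x\ge0,\quad \sum_\ell x_\ell=0,\quad x_\ell=0\text{ for blocked }\ell.\end{aligned} \tag{5}$$

For all other pairs $\Delta\phi_i^k=0$. Here $\alpha>0$ is the stepsize. We assume that there are constants $0<\lambda\le\Lambda$ such that, whenever $t_i^k>0$, the matrix $M_i^k$ is symmetric, its entries are at most $\Lambda$ in absolute value, and $x^\top M_i^kx\ge\lambda|x|^2$ for all $x$ satisfying the equality constraints in (5).

The "all-at-once" algorithms of [2] have $\tau=0$, $T=1$. The "one-at-a-time" algorithms have $\tau=0$, $T=J$.

### The Rate of Convergence

Let $H$ be the least nonnegative number such that

$$\operatorname{dist}(f)^2\le H\,[D(F)-D^*] \tag{6}$$

for the flows of all loopfree routings with $D(F)\le D_0$. Its finiteness follows from Hoffman's bound [8], but we need explicit estimates. The proof below uses the familiar method of conformal decomposition; see [9], [10].

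**Proposition 1:** We have $H\le2L\kappa^2/\mu$, where

$$\kappa=1\ \text{ if } J=1,\qquad \kappa=N\ \text{ if } J=2,\qquad \kappa=JL\,3^{(JN+L)/2}\ \text{ if } J\ge3.$$

**Proof:** Let $f$ be feasible with $D(F)\le D_0$, and let $f^*\in X^*$ attain $\operatorname{dist}(f)$. Put $g=f-f^*$ and $G=F-F^*$. Optimality of $F^*$ and (2) give

$$D(F)-D^*\ge\frac\mu2|G|^2\ge\frac{\mu}{2L}\|G\|_1^2.$$

It thus suffices to show that $\|g\|_1\le\kappa\|G\|_1$. For $J=1$ this is trivial.

Each $g(j)$ is a signed circulation. Say that $x$ *conforms* to $y$ if $x_qy_q>0$ whenever $x_q\ne0$. No nonzero family $g'$ of circulations with $\sum_jg'(j)=0$ can conform to $g$. Otherwise, for small $\epsilon>0$, the flow $f^*+\epsilon g'$ would lie componentwise between $f^*$ and $f$. It would belong to $X^*$ and be closer to $f$ than $f^*$ is.

Let $J=2$, and let $A$ be the set of links with $g_e(1)g_e(2)\ge0$. Write $g(1)$ as a sum of conforming flows around simple cycles, with links traversed in either direction. Every such cycle flow $\chi$ meets $A$, since otherwise $(\chi,-\chi)$ would conform to $g$. A cycle has at most $N$ links, so $\|g(1)\|_1\le N\sum_{e\in A}|g_e(1)|$. The same holds for $g(2)$. On $A$ we have $|g_e(1)|+|g_e(2)|=|G_e|$, and hence $\|g\|_1\le N\|G\|_1$.

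For general $J$, the circulation equations and the equations $\sum_jg(j)=G$ say that $(g,G)$ lies in the kernel of a matrix with $JN+L$ rows. Each column has at most three nonzero entries, all $\pm1$. By Hadamard's inequality every minor is at most $3^{(JN+L)/2}$ in absolute value. By Cramer's rule, each nonzero kernel vector of minimal support is a multiple of an integer vector whose entries obey the same bound.

Every nonzero vector of a subspace is a sum of conforming nonzero vectors of minimal support in that subspace [9]. Decompose $(g,G)$ in this way. Each term $(g',G')$ has $G'\ne0$ by the observation above, so $\|g'\|_1\le\kappa\|G'\|_1$. The norms of conforming terms add, and the result follows. Q.E.D.

We can now state the main result. Write $E_k=D(F^k)-D^*$.

**Proposition 2:** Let $\phi^0$ be loopfree with $D(F^0)\le D_0$, and let

$$0<\alpha\le\bar\alpha=\frac{2\lambda}{(2\tau+1)\beta NJL}. \tag{7}$$

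Define

$$K=NT+\tau,\qquad Q=1+1250\,KJL\Big(\frac ba\Big)^2\frac{\Lambda^2H}{\lambda\alpha}.$$

Then every sequence generated by (3)–(5) consists of loopfree routings and has the following properties.

a) For all $k\ge0$,

$$E_k\le(1+1/Q)^{-\lfloor k/K\rfloor}E_0. \tag{8}$$

If $\tau=0$, then also $E_{k+1}\le E_k$.

b) The flows $f^k$ converge geometrically to a point of $X^*$.

c) For all sufficiently large $k$ there are no improper links, and every used link $(i,\ell)$ begins a shortest path from $i$ to the destination for the lengths $D_e'(F_e^*)$.

By (8), $K\lceil Q\rceil\lceil\log_2(1/\epsilon)\rceil$ iterations suffice to obtain $E_k\le\epsilon E_0$. For $\alpha=\bar\alpha$, Proposition 1 gives

$$Q\le1+1250\,(2\tau+1)KNJ^2L^3\kappa^2\Big(\frac ba\Big)^2\Big(\frac\Lambda\lambda\Big)^2\frac\beta\mu. \tag{9}$$

For $J\le2$ this is polynomial in $N,L,T,\tau$ and the three ratios. For every $J$ it is independent of the inputs, of the smallest positive optimal flow, and of the gap between shortest and nonshortest paths. We have not tried to optimize the exponents.

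Gallager's matrices satisfy our assumption with $\lambda=1/N$, $\Lambda=1$. The second derivative matrices of [2], Section 3, satisfy it with $\lambda=\mu$, $\Lambda=N\beta$ at all routings of cost at most $D_0$. This is enough, because the induction in Lemma 3 below keeps the iterates in that set.

## 3. A Rate Estimate Based on Shortest Paths

We first identify a quantity, the diverted traffic, that controls both the decrease of the cost and the errors in the local optimality conditions. We then show that $K$ iterations with little diverted traffic leave only nearly shortest paths in use.

### Calculation of the Descent

The first lemma holds for any $\alpha>0$. Part a) is Proposition 1a) of [2]; we repeat the argument because our link lengths may be outdated.

**Lemma 1:** Let $\phi^k$ be loopfree and $w^k$ finite.

a) The routing $\phi^{k+1}$ is loopfree.

b) For every pair, $(\delta_i^k)^\top\Delta\phi_i^k\le-(\lambda/\alpha)\,t_i^k|\Delta\phi_i^k|^2$.

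c) If the pair is updated, $\phi_{i\ell}^{k+1}>0$, and $n\in O(i)$ is not blocked, then

$$\delta^k_{i\ell}\le\delta^k_{in}+(2\Lambda/\alpha)\,t_i^k\|\Delta\phi_i^k\|_1.$$

**Proof:** A cycle used by $\phi^{k+1}$ must contain new links, that is, links not used by $\phi^k$. Along each new link $p^k$ strictly decreases, so the cycle also contains an improper link of $\phi^k$. Going backward around the cycle from this link, let $(i,\ell)$ be the first new link encountered. Then $\ell$ was blocked at $i$, a contradiction.

For b), the objective in (5), evaluated at $z\Delta\phi_i^k$ for $0\le z\le1$, is least at $z=1$. Its derivative there is nonpositive, which gives the inequality.

For c), $\ell$ is not blocked, so a small transfer from $\ell$ to $n$ is feasible at the solution of (5). The derivative in that direction is nonnegative. The claim follows because each component of $t_i^kM_i^k\Delta\phi_i^k$ is at most $\Lambda t_i^k\|\Delta\phi_i^k\|_1$ in absolute value. Q.E.D.

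Let $\psi_{i\ell}=\min\{\phi^k_{i\ell},\phi_{i\ell}^{k+1}\}$, and let $\underline t\ge0$ solve the acyclic system $\underline t_\ell=r_\ell+\sum_i\underline t_i\psi_{i\ell}$. This is the traffic that reaches a node before the two routings have treated it differently, as in the usual coupling of two Markov chains. Define the *diverted traffic*

$$m_k=\frac12\sum_j\sum_{i\ne j}\underline t_i(j)\,\|\Delta\phi^k_i(j)\|_1,$$

with $m_k=0$ for $k<0$. Put $\sigma=2\lambda/(\alpha JL)$. Under (7), since $L\ge2$,

$$(2\tau+1)\beta N\le\sigma\le\Lambda/\alpha. \tag{10}$$

**Lemma 2:** Under the hypotheses of Lemma 1,

$$\|\Delta F^k\|_\infty\le m_k,\qquad\|\Delta F^k\|_1\le\|\Delta f^k\|_1\le2Nm_k,\qquad|\Delta F^k|^2\le2Nm_k^2, \tag{11}$$

$$t_i^k\|\Delta\phi_i^k\|_1\le4m_k, \tag{12}$$

$$(w^k)^\top\Delta F^k\le-2\sigma m_k^2. \tag{13}$$

**Proof:** Let $\phi$ be either $\phi^k$ or $\phi^{k+1}$, with traffic $t$ and flow $f$. Then

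$$f_{i\ell}-\underline t_i\psi_{i\ell}=\underline t_i(\phi_{i\ell}-\psi_{i\ell})+(t_i-\underline t_i)\phi_{i\ell},$$

and for $\ell\ne j$ the sum of the left side over $i$ is $t_\ell-\underline t_\ell$. The left side is therefore the flow obtained by placing $\underline t_i(\phi_{i\ell}-\psi_{i\ell})$ units on each link $(i,\ell)$ and forwarding them according to $\phi$. These units follow simple paths. Since $\sum_\ell(\phi_{i\ell}-\psi_{i\ell})=\frac12\|\Delta\phi_i^k\|_1$, their total over all destinations is $m_k$.

Thus $\Delta f^k$ is the difference of two nonnegative flows, each consisting of $m_k$ units on simple paths. This gives the first two bounds in (11), and their product gives the third. It also gives $0\le t_i-\underline t_i\le m_k$ for both routings. Hence

$$t_i^k\|\Delta\phi_i^k\|_1\le\underline t_i\|\Delta\phi_i^k\|_1+2(t_i^k-\underline t_i)\le4m_k.$$

For one destination and either routing, conservation of flow yields

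$$\sum_it_i\big[(\delta_i^k)^\top\phi_i-p_i^k\big]=\sum_{(i,\ell)}f_{i\ell}(w^k_{i\ell}+p^k_\ell-p_i^k)=(w^k)^\top f-\sum_ir_ip_i^k.$$

The bracket is zero for $\phi^k$ and equals $(\delta_i^k)^\top\Delta\phi_i^k$ for $\phi^{k+1}$. Subtract the two identities, sum over destinations, and apply Lemma 1b):

$$(w^k)^\top\Delta F^k=\sum_{j,i}t_i^{k+1}(\delta_i^k)^\top\Delta\phi_i^k\le-\frac\lambda\alpha\sum_{j,i}\underline t_i^2|\Delta\phi_i^k|^2\le-\frac\lambda\alpha\,\frac{(2m_k)^2}{JL}.$$

The last step is the Cauchy–Schwarz inequality for at most $JL$ terms. Q.E.D.

To account for outdated measurements, define

$$V_k=E_k+\beta N\sum_{h=1}^\tau(\tau+1-h)\,m_{k-h}^2.$$

Note that $V_0=E_0$, and that $V_k=E_k$ when $\tau=0$.

**Lemma 3:** Under the hypotheses of Proposition 2, for all $k\ge 0$ we have $D(F^k)\le D_0$ and

$$V_{k+1}\le V_k-\sigma m_k^2. \tag{14}$$

For $k\ge\tau$ we also have

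$$V_k-E_k\le\tfrac12(V_{k-\tau}-V_k). \tag{15}$$

**Proof:** Suppose that $V_s\le E_0$ for all $s\le k$. Then $F^0,\dots,F^k$ satisfy the strict bounds in (1). By (2), (3) and (11),

$$|\nabla D(F^k)-w^k|\le\beta\sqrt{2N}\sum_{h=1}^\tau m_{k-h}.$$

Take any $z\in[0,1]$ with $F^k+z\Delta F^k\le\bar F$. Taylor's theorem, (11), (13), and the inequality $2m_km_{k-h}\le m_k^2+m_{k-h}^2$ give

$$\begin{aligned}D(F^k+z\Delta F^k)-D^*&\le E_k+z\Big[-2\sigma m_k^2+2\beta Nm_k\sum_{h=1}^\tau m_{k-h}+\beta Nm_k^2\Big]\\&\le E_k+\beta N\sum_{h=1}^\tau m_{k-h}^2-z\big[2\sigma-(\tau+1)\beta N\big]m_k^2.\end{aligned} \tag{16}$$

By (10) the right side is at most $V_k\le D_0-D^*$. In view of (1), there can be no first $z\in[0,1]$ at which a component reaches $\bar F_e$. So (16) holds for $z=1$.

By definition,

$$(V_{k+1}-E_{k+1})-(V_k-E_k)=\tau\beta Nm_k^2-\beta N\sum_{h=1}^\tau m_{k-h}^2.$$

Adding this to (16) with $z=1$ and using (10) proves (14) and completes the induction. Finally, $V_k-E_k\le\frac\sigma2\sum_{h=1}^\tau m_{k-h}^2$ by (10), so (14) implies (15). Q.E.D.

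### The Effect of Blocking

We continue under the hypotheses of Proposition 2. Fix $k\ge K$, and set

$$k_0=k-NT,\qquad\xi=\frac{10\Lambda}\alpha\sum_{s=k-K}^{k-1}m_s,\qquad\bar w_e=\max_{k_0\le s\le k}w_e^s.$$

For a given destination $j$, let $d_i$ be the shortest distance from $i$ to $j$ for the lengths $\bar w$. Let

$$\rho_{i\ell}=\bar w_{i\ell}+d_\ell-d_i\ge0$$

be the reduced length of link $(i,\ell)$. By (2), (3), (10) and (11), we have $\bar w_e\ge a$ and

$$\|\nabla D(F^k)-\bar w\|_\infty\le\beta\sum_{s=k-K}^{k-1}m_s\le\xi. \tag{17}$$

The next lemma is the central step. It combines the monotonicity of Howard's policy iteration [11] with the order in which Dijkstra's algorithm [12] labels nodes. It applies to all nodes, including those with no traffic.

**Lemma 4:** If $5\xi<a$, then at iteration $k$ every used link satisfies $\rho_{i\ell}\le3\xi$, and no link is improper.

**Proof:** Define

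$$\theta_s=\|w^{s+1}-w^s\|_1,\qquad\eta_s=8\Lambda m_s/\alpha,\qquad\xi_s=\sum_{h=k_0}^{s-1}(\theta_h+\eta_h).$$

By (3) and (11), $\theta_s\le2\beta N\sum_{h=0}^\tau m_{s-h}$. Since $2(\tau+1)\beta N\le2\Lambda/\alpha$ by (10), we have $\xi_s\le\xi$ for $k_0\le s\le k$. For these $s$ we also have $w^s\le\bar w$ and $\|\bar w-w^s\|_1\le\sum_{h=k_0}^{k-1}\theta_h\le\xi$. Since $p_i^s$ is an average of lengths of simple paths,

$$p_i^s\ge d_i-\xi. \tag{18}$$

We next show that

$$p_i^{s+1}\le\sum_\ell\phi_{i\ell}^{s+1}\delta_{i\ell}^s+\theta_s\le p_i^s+\theta_s. \tag{19}$$

The second inequality follows from Lemma 1b). For the first, let $\tilde p$ solve (4) with routing $\phi^{s+1}$ and lengths $w^s$. Induction upstream from $j$, along the links used by $\phi^{s+1}$, gives $\tilde p_i\le\sum_\ell\phi^{s+1}_{i\ell}\delta^s_{i\ell}\le p_i^s$. Replacing $w^s$ by $w^{s+1}$ changes the length of a simple path by at most $\theta_s$. Hence $p_i^{s+1}\le\tilde p_i+\theta_s$, which proves (19).

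List the nodes as $i_0=j,i_1,\dots,i_{N-1}$ in nondecreasing order of $d_i$. We prove by induction on $q$ that, for $i=i_q$ and $k_0+qT\le s\le k$,

$$p_i^s\le d_i+\xi_s,\qquad\text{and}\qquad\rho_{i\ell}\le3\xi\ \text{ whenever }\phi^s_{i\ell}>0. \tag{20}$$

The case $q=0$ is trivial. Let $q\ge1$, $i=i_q$, and $U=\{i_0,\dots,i_{q-1}\}$.

First consider any $s$ with $k_0+(q-1)T\le s\le k$. If $u\in U$ and $\phi^s_{uv}>0$, the induction hypothesis gives $d_v\le d_u-a+3\xi<d_u$. Thus $v\in U$, and by (20) and (18),

$$p_v^s\le d_v+\xi\le d_u-a+4\xi\le p_u^s-a+5\xi<p_u^s. \tag{21}$$

So a used path starting in $U$ stays in $U$ and contains no improper link.

Let $n$ be the successor of $i$ on a shortest path for $\bar w$. Then $d_n\le d_i-a$, so $n\in U$ and

$$p_n^s\le d_i-a+\xi\le p_i^s-a+2\xi<p_i^s.$$

It follows that $n$ is not blocked at $i$ at any of these iterations.

Now let $k_0+qT\le s\le k$, and let $h<s$ be the last iteration at which $(i,j)$ was updated. Then $h\ge s-T\ge k_0+(q-1)T$ and $\phi_i^s=\phi_i^{h+1}$. For every $\ell$ with $\phi^s_{i\ell}>0$, Lemma 1c), (12) and the induction hypothesis give

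$$\delta^h_{i\ell}\le\delta^h_{in}+\eta_h\le\bar w_{in}+d_n+\xi_h+\eta_h=d_i+\xi_h+\eta_h. \tag{22}$$

By (19), $p_i^{h+1}\le d_i+\xi_{h+1}$, and further applications of (19) yield $p_i^s\le d_i+\xi_s$. Moreover, the left side of (22) is at least $\bar w_{i\ell}+d_\ell-2\xi$ and the right side is at most $d_i+\xi$. Thus $\rho_{i\ell}\le3\xi$, and the induction is complete.

At $s=k$, (20) holds for all nodes. Therefore (21) holds for all used links, and none is improper. Q.E.D.

### Proof of Proposition 2

Keep $k\ge K$ fixed, and let $f^*\in X^*$ attain $\operatorname{dist}(f^k)$. By convexity,

$$E_k\le\nabla D(F^k)^\top(F^k-F^*).$$

Suppose first that $5\xi<a$. Each $f^k(j)-f^*(j)$ is a circulation, so

$$\bar w^\top(F^k-F^*)=\sum_j\sum_e\rho_e(j)\,[f^k_e(j)-f_e^*(j)]\le3\xi\operatorname{dist}(f^k).$$

Indeed, $\rho\ge0$, and a bracket can be positive only on a used link, where Lemma 4 applies. Together with (17), this gives $E_k\le4\xi\operatorname{dist}(f^k)$.

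If instead $5\xi\ge a$, then $E_k\le b\operatorname{dist}(f^k)\le5(b/a)\,\xi\operatorname{dist}(f^k)$. Since $b\ge a$, this last bound holds in both cases. By (6),

$$E_k\le25(b/a)^2H\xi^2.$$

On the other hand, the Cauchy–Schwarz inequality and (14) give

$$\xi^2\le\frac{100\Lambda^2K}{\alpha^2\sigma}(V_{k-K}-V_k)=\frac{50\,KJL\,\Lambda^2}{\lambda\alpha}(V_{k-K}-V_k).$$

Hence $E_k\le(Q-1)(V_{k-K}-V_k)$. Adding (15) and using the monotonicity of $V$, we obtain $V_k\le Q(V_{k-K}-V_k)$, that is,

$$V_k\le(1+1/Q)^{-1}V_{k-K}.$$

Since $E_k\le V_k$, $V_0=E_0$, and $V$ is nonincreasing, part a) follows.

By (11) and (14), $\|\Delta f^k\|_1\le2N\sqrt{V_k/\sigma}$. These increments decay geometrically, so $f^k$ converges geometrically. Its limit is optimal by a). This proves b).

Finally, as $k\to\infty$ we have $\xi\to0$, and $\bar w\to\nabla D(F^*)$ by (17). Each $\rho_{i\ell}$ therefore tends to the reduced length for $\nabla D(F^*)$. If this limit is positive, then eventually $\rho_{i\ell}>3\xi$, and by Lemma 4 the link is not used. The same lemma excludes improper links for large $k$. This proves c). Q.E.D.

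## 4. Lower Bounds on the Number of Iterations

The estimate (8) involves $H$, for which Proposition 1 gives only an exponential bound when $J\ge3$. We show that both the dependence on $H$ and the exponential growth are unavoidable for this class of algorithms.

### The General Bound

Call a positive integer $\nu$ a *halving time* of a run if $E_k\le2^{-\lfloor k/\nu\rfloor}E_0$ for all $k$. For ordinary gradient methods, geometric convergence is known to force quadratic growth of the cost [13]. The following analogue uses the standard device of bounding the length of the trajectory; compare [14].

**Proposition 3:** Under the hypotheses of Proposition 2, if a run with $E_0>0$ has halving time $\nu$, then

$$\nu+\tau\ge\frac{\lambda}{48N^2JL\,\alpha}\cdot\frac{\operatorname{dist}(f^0)^2}{E_0}.$$

**Proof:** Put $\nu'=\nu+\tau$. By (15), $V_k\le\frac23E_k+\frac13V_{k-\tau}$. Hence, for $q\ge1$,

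$$V_{q\nu'}\le\tfrac23\,2^{-q}E_0+\tfrac13V_{(q-1)\nu'},$$

and induction gives $V_{q\nu'}\le2^{1-q}E_0$ for all $q\ge0$. Applying (14) and the Cauchy–Schwarz inequality to each group of $\nu'$ iterations,

$$\sum_{k\ge0}m_k\le\sum_{q\ge0}\sqrt{\nu'V_{q\nu'}/\sigma}\le(2+\sqrt2)\sqrt{2\nu'E_0/\sigma}.$$

The flows converge to a point of $X^*$, so $\operatorname{dist}(f^0)\le2N\sum_km_k$ by (11). Thus $\operatorname{dist}(f^0)^2\le96N^2\nu'E_0/\sigma$, which is the assertion. Q.E.D.

Fix any admissible rule for choosing matrices, updates and measurements, and any $\alpha\le\bar\alpha$. Let $\nu^*$ be the least halving time common to all loopfree starting routings of cost at most $D_0$. Propositions 2 and 3 give

$$\frac{\lambda}{48N^2JL}\cdot\frac H\alpha-\tau\ \le\ \nu^*\ \le\ 2K+1250\,K^2JL\Big(\frac ba\Big)^2\frac{\Lambda^2}{\lambda}\cdot\frac H\alpha. \tag{23}$$

Thus $\nu^*$ equals $1+\lambda H/\alpha$ up to factors polynomial in $N,L,T,\tau,b/a$ and $\Lambda/\lambda$.

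### An Example with Three Destinations

It is known that a few commodities can encode complicated linear systems. De Loera and Onn [15] represent all rational polytopes by three-way transportation polytopes with three layers, and Kyng and Zhang [16] prove related hardness results for multicommodity linear equations. The next construction is in that spirit, but does not use their results.

**Proposition 4:** For every $n\ge1$ there is a problem satisfying assumptions a)–c), with $9n+4$ nodes, three destinations, inputs in $\{0,2\}$, and quadratic costs with $D_e''=1/8$ and $1/2\le D_e'(0)\le1$, that has a loopfree routing $\phi^0$ with $E_0=\frac32\,4^{-n}$ and the following properties. For every run of (3)–(5) from $\phi^0$:

a) If $\alpha\le\bar\alpha$, then $E_k>E_0/2$ for all $k\le4^n$.

b) For arbitrary $\alpha>0$, if the cost never exceeds its initial value, then $E_k>E_0/2$ for all $k\le\lambda2^n/(15\alpha)$.

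**Proof:** *The network.* Index the destinations by $\mathbb Z_3$. There are relays $R(q,c)$ for $0\le q\le n$ and $c\in\mathbb Z_3$, except that the three relays with $q=0$ are merged into one node. There are sources $S(q,c,\omega)$ for $0\le q<n$, $c\in\mathbb Z_3$ and $\omega=\pm1$.

Source $S(q,c,\omega)$ has a *lower* link to $R(q,c)$ and an *upper* link to $R(q+1,c+\omega)$. It has input 2 for each of the destinations $c+1$ and $c-1$. All other inputs are zero. Every relay has a link to every destination. To make the network strongly connected, every destination has a link to every source.

Call a routing *direct* if every relay sends the traffic for each destination straight to that destination. Direct routings are loopfree. Let $F^*$ be the total flow of a direct routing in which all sources split evenly. Then $0\le F_e^*\le4$ for all $e$. Set

$$D_e(F_e)=F_e+(F_e-F_e^*)^2/16,\qquad C_e=\infty.$$

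Every unit of input crosses at least two links, and exactly two under a direct routing. Hence $F^*$ is indeed optimal, and every direct routing satisfies

$$D(F)-D^*=|F-F^*|^2/16. \tag{24}$$

A direct routing has $0\le F_e\le2F_e^*$. As long as all iterates are direct, the lengths (3) therefore lie in $[1/2,3/2]$. For destination $j$, a relay then has $p\le3/2$, while the other two destinations have $p\ge3/2$ and so are blocked at the relay. Consequently a run that starts with a direct routing remains direct, whatever the stepsize.

*The starting point.* For a direct routing, let $x_{q,c,\omega}\in\mathbb R^3$ be the vector, indexed by destinations, of flows on the upper link of $S(q,c,\omega)$ minus their values under the even split. Its component $c$ is zero, and its other two components may take any values in $[-1,1]$. Put $x_{n,c,\omega}=0$.

The components of $F-F^*$ on the upper and lower links of this source are $\mathbf 1^\top x_{q,c,\omega}$ and its negative. On the three links leaving $R(q,c)$, $q\ge1$, they form the vector

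$$y_{q,c}=x_{q-1,c-1,+1}+x_{q-1,c+1,-1}-x_{q,c,+1}-x_{q,c,-1}.$$

On the links leaving the merged relay they form $-\sum_{c,\omega}x_{0,c,\omega}$. On all other links they vanish.

Let $v_c\in\mathbb R^3$ have entries $1,-1,0$ in positions $c+1,c-1,c$ respectively. Then $\mathbf 1^\top v_c=0$ and $v_0+v_1+v_2=0$. Choose a direct $\phi^0$ with

$$x_{q,c,\omega}=(-1/2)^qv_c,\qquad0\le q<n.$$

All the components listed above then vanish, except for $y_{n,c}=-(-1/2)^{n-1}v_c$. Thus $|F^0-F^*|^2=24\cdot4^{-n}$ and $E_0=\frac32\,4^{-n}$.

*The necessary change in flow.* For any direct routing let $Y_q=\sum_{c,\omega}v_c^\top x_{q,c,\omega}$. Then $Y_n=0$, and initially $Y_0=12$. If component $c$ of $x$ is zero, then $2v_{c+\omega}^\top x=\omega\mathbf 1^\top x-v_c^\top x$. Substituting this into $2\sum_cv_c^\top y_{q,c}$ gives

$$Y_{q-1}+2Y_q=\sum_{c,\omega}\omega\,\mathbf 1^\top x_{q-1,c,\omega}-2\sum_cv_c^\top y_{q,c},\qquad1\le q\le n. \tag{25}$$

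The right side is a linear form in $F-F^*$ with six coefficients $\pm1$ and six coefficients $\pm2$. Different values of $q$ involve disjoint sets of links. Multiply (25) by $(-2)^{q-1}$ and sum over $q$. The left side telescopes to $Y_0$. By the Cauchy–Schwarz inequality and (24),

$$Y_0^2\le30\cdot\frac{4^n}3\,|F-F^*|^2=240\,\frac{D(F)-D^*}{E_0}.$$

So $E_k\le E_0/2$ forces $Y_0<11$ at iteration $k$. To halve the error, the algorithm must change $Y_0$ by more than 1.

*Part a).* At a source with input 2 for destination $j$ we have $\underline t_i(j)=t_i(j)=2$. The contribution of this pair to $m_s$ is therefore the absolute change in the corresponding component of $x$. Hence iteration $s$ changes $Y_0$ by at most $m_s$. If $E_k\le E_0/2$, then by (14)

$$1<\sum_{s<k}m_s\le\sqrt{kE_0/\sigma}.$$

By (10), $\sigma\ge N/8$. Since $N\ge13$, we obtain $k>N4^n/12>4^n$.

*Part b).* By (3) and (24), all lengths satisfy $|w_e^s-1|\le\sqrt{24}\cdot2^{-n}/8$. The two values of $\delta^s$ at a source are lengths of two-link paths, so they differ by at most $\sqrt6\cdot2^{-n}$. By Lemma 1b) with $t_i=2$, each component of $x$ changes by at most $\sqrt6\cdot2^{-n}\alpha/(2\lambda)$ in one iteration. Twelve components enter $Y_0$, each with coefficient $\pm1$. Thus $Y_0$ changes by less than $15\cdot2^{-n}\alpha/\lambda$ per iteration, and the claim follows. Q.E.D.

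In this example, with $D_0=D(F^0)$, we may take $\beta/\mu=1$ and $b/a=O(n)$. Hence the polynomial bound (9) for two destinations has no counterpart for three. In fact, for $\epsilon=E_0/2$ and $\alpha\le\bar\alpha$, more than $3/(4\epsilon)$ iterations are needed to obtain $E_k\le\epsilon$, on a network with only $O(\log(1/\epsilon))$ nodes.
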